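# Convex Differences of Gini Means in Arbitrarily Many Variables and Divergence Measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Since Losonczi's work of 1971 it has been known which Gini means $E_{r,s}$ are convex in every number of variables. Taneja later obtained divergence measures from particular *differences* of two-variable Gini means, checking their convexity one at a time. We determine all real $r,s,p,q$ for which $E_{r,s}-E_{p,q}$ is convex in every number of variables. Besides zero and the differences of a convex and a concave mean, there are exactly two families. One is three-dimensional, and the other is a four-dimensional region given by an explicit inequality. For $q\le 0\le s\le 1\le r$ we find the least $\beta\ge0$, if there is one, for which $\beta E_{r,s}-E_{p,q}$ has the same property. We also decide when one nonnegative difference is bounded by a multiple of another, uniformly in the number of variables, and which differences obey the data processing inequality for any number of distributions. For two equally weighted variables our convexity conditions are sufficient but not necessary.

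## 1. Gini Mean of Order $r$ and $s$ in $n$ Variables

For $x\in(0,\infty)^n$ and positive weights $w_1,\dots,w_n$, put $m_u=\sum_i w_ix_i^u$ and $\Lambda(u)=\ln m_u$. The mean of Gini [5] is

$$
E_{r,s}(x)=\begin{cases}(m_r/m_s)^{1/(r-s)}, & r\ne s,\\ \exp\Lambda'(r), & r=s.\end{cases}\tag{1}
$$

The weights need not sum to one. Since $E_{r,s}=E_{s,r}$, **the larger parameter is always written first**, so $r\ge s$ and $p\ge q$ throughout. We write $[f(u)]_{r,s}=(f(r)-f(s))/(r-s)$, read as $f'(r)$ when $r=s$. Then $\ln E_{r,s}=[\Lambda(u)]_{r,s}$, and the convexity of $\Lambda$ makes $E_{r,s}$ nondecreasing in each parameter.

Setting one parameter equal to zero gives the power means $B_r$, and $r-s=1$ gives the Lehmer means. The eleven Gini means used by Taneja [14] are

$$
\begin{gathered}
P_1=E_{-2,-3},\quad P_2=E_{-1,-2},\quad P_3=E_{-1/2,-3/2},\quad H=E_{0,-1},\quad P_4=E_{0,-1/2},\quad G=E_{0,0},\\
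N_1=E_{1/2,0},\quad A=E_{1,0},\quad P_5=E_{1,1/2},\quad S=E_{2,0},\quad P_6=E_{2,1}.
\end{gathered}\tag{2}
$$

Two classical theorems describe Gini means when the number of variables is unrestricted. By Daróczy and Losonczi [3], $E_{r,s}\ge E_{p,q}$ for all $n$ if and only if

$$
r\ge p\quad\text{and}\quad s\ge q.\tag{3}
$$

By Losonczi [9], $E_{r,s}$ is convex for all $n$ if and only if $0\le s\le1\le r$. The sufficiency of this condition is the Beckenbach–Dresher inequality [1], [4]. For $n=2$ both answers change, as shown by Páles [12] and by Losonczi and Páles [10]. More recently, Páles and Pasteczka [13] characterized the convexity of a single Gini mean on a subinterval, and Grünwald and Páles [6] studied comparison for fixed $n$.

Divergence measures arise from convex *differences* $D_{XY}=X-Y$ of means. For example, $D_{AG}$ gives the Hellinger discrimination, $D_{AH}$ the triangular discrimination, and $\pm(B_r-A)$ the divergences of Österreicher and Vajda [11]. Taneja [14] verified the convexity of 27 differences in two variables, formed from (2) and two further means. He arranged them in chains of inequalities, which he refined in [15]. Many of them are a convex mean minus a concave one, but some, such as $D_{P_6S}$ and $D_{P_5P_1}$, are not. We know of no earlier criterion for the general difference

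$$
D=E_{r,s}-E_{p,q},\qquad (r,s)\ne(p,q).\tag{4}
$$

The purpose of this paper is to give one, in the setting of [3] and [9]. Call a combination of Gini means *convex in all dimensions* if it is convex in $x$ for every $n$ and all weights. For $q\le0\le s\le1<p\le\tau\le r$ define

$$
L_{r,s}(\tau)=\left(\frac{r(r-1)}{\tau-s}\right)^{\frac{\tau-s}{r-s}}\left(\frac{s(1-s)}{r-\tau}\right)^{\frac{r-\tau}{r-s}},\qquad
U_{p,q}(\tau)=\left(\frac{p(p-1)}{\tau-q}\right)^{\frac{\tau-q}{p-q}}\left(\frac{\tau-p}{q(q-1)}\right)^{\frac{\tau-p}{p-q}}.\tag{5}
$$

A factor with exponent zero equals $1$, and a positive number divided by zero equals $+\infty$. Our main result, Theorem 2.2, says that (4) is convex in all dimensions if and only if

$$
q\le0\le s\le1\le r\tag{6}
$$

and one of the following holds:

- **(C1)** $0\le p\le1$;
- **(C2)** $p=r>1$;
- **(C3)** $1<p<r$, and $U_{p,q}(\tau)\le L_{r,s}(\tau)$ for some $\tau$ with $p\le\tau\le\min(r,s+1)$.

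In (C1) a concave mean is subtracted from a convex one. In (C2) and (C3) the subtracted mean is not concave. Section 3 treats inequalities among differences, and Section 4 treats divergence measures. We do not classify the differences that are convex only for two equally weighted variables.

## 2. Convexity of Differences of Gini Means

For $h\in\mathbb R^n$ put

$$
\langle h\rangle_u=\frac1{m_u}\sum_i w_ix_i^uh_i,\qquad V_u(h)=\langle h^2\rangle_u-\langle h\rangle_u^2,
$$

$$
Q_{r,s}(h)=\frac{d^2}{d\varepsilon^2}E_{r,s}\big(x_1(1+\varepsilon h_1),\dots,x_n(1+\varepsilon h_n)\big)\Big|_{\varepsilon=0}.
$$

Thus $\beta E_{r,s}-E_{p,q}$ is convex exactly when $\beta Q_{r,s}(h)\ge Q_{p,q}(h)$ for all $x$ and $h$. For $y>0$ let

$$
\chi_{r,s}(y)=[y^u]_{r,s},\qquad k_{r,s}(y)=y^2\chi_{r,s}''(y)=[u(u-1)y^u]_{r,s}.
$$

Optimizing in $y$ shows that the quantities (5) are

$$
L_{r,s}(\tau)=\inf_{y>0}y^{-\tau}k_{r,s}(y),\qquad U_{p,q}(\tau)=\sup_{y>0}y^{-\tau}k_{p,q}(y).\tag{7}
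$$

We need four lemmas.

**Lemma 2.1.** *Write $E=E_{r,s}(x)$ and $\ell=[u\langle h\rangle_u]_{r,s}$. Then*

$$
Q_{r,s}(h)=E\left\{[u(u-1)V_u(h)]_{r,s}+rs\big([\langle h\rangle_u]_{r,s}\big)^2\right\}.\tag{8}
$$

*If $r>s$, then also*

$$
Q_{r,s}(h)=\frac{E^{1+s}}{m_s}\sum_i w_i\,k_{r,s}(x_i/E)\,h_i^2-E\,\ell\,\big(r\langle h\rangle_r+s\langle h\rangle_s-\ell\big).\tag{9}
$$

*Proof.* The first two $\varepsilon$-derivatives of $\Lambda(u)$ at $\varepsilon=0$ are $u\langle h\rangle_u$ and $u(u-1)\langle h^2\rangle_u-u^2\langle h\rangle_u^2$. Hence

$$
Q_{r,s}(h)/E=\big[u(u-1)\langle h^2\rangle_u-u^2\langle h\rangle_u^2\big]_{r,s}+\ell^2 .
$$

The identity $\ell^2-[u\langle h\rangle_u^2]_{r,s}=rs([\langle h\rangle_u]_{r,s})^2$ gives (8). The identities $m_r=E^{r-s}m_s$ and $[u^2\langle h\rangle_u^2]_{r,s}=\ell(r\langle h\rangle_r+s\langle h\rangle_s)$ give (9). ∎

By (8), $Q_{r,s}(h)$ does not change when a constant is added to $h$. Formula (8) also gives the known facts that $E_{r,s}$ is convex for $0\le s\le1\le r$ and concave for $s\le0\le r\le1$.

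The next lemma supplies necessary conditions. Its first part uses the classical device of a variable with vanishing weight (cf. [3], [9]).

**Lemma 2.2.** (i) *Adjoin to $x$ a variable $y$ of weight $\varepsilon$. Let $h$ equal $1$ at the new variable and $0$ elsewhere. As $\varepsilon\to0$,*

$$
Q_{r,s}(h)/\varepsilon\to E_{r,s}(x)\,[u(u-1)y^u/m_u]_{r,s},
$$

*where $m_u$ refers to the original variables. If $x$ is the single variable $1$ with weight $1$, this limit is $k_{r,s}(y)$, and the new mean is $1+\varepsilon\chi_{r,s}(y)+O(\varepsilon^2)$.*

(ii) *Let $\xi>0$, $x=(1,\varepsilon\xi)$ and $w=(1,\eta\varepsilon^{-s})$, where $\eta=1$ if $r>s$ and $\eta=1/|\ln\varepsilon|$ if $r=s$. As $\varepsilon\to0$,*

$$
E_{r,s}\to e_{r,s}(\xi):=\begin{cases}(1+\xi^s)^{-1/(r-s)},&r>s,\\ \exp(-\xi^s),&r=s,\end{cases}
\qquad
E_{p,q}\to\begin{cases}1,&q>s,\\ e_{p,s}(\xi),&q=s<\min(p,r),\\ 0,&q<s\ \text{ or }\ p=q=s<r.\end{cases}
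$$

*Proof.* For (i), insert $\langle h\rangle_u=\varepsilon y^u/(m_u+\varepsilon y^u)$ and $V_u(h)=\langle h\rangle_u(1-\langle h\rangle_u)$ in (8), and expand (1). For (ii), insert $m_u=1+\eta\varepsilon^{u-s}\xi^u$ and $\Lambda'(u)=(1-1/m_u)\ln(\varepsilon\xi)$ in (1). ∎

Sufficiency rests on the following numerical inequality.

**Lemma 2.3.** *Let $a,b,c,t>0$ and $a+c+t\le b$. Put $d=a+b$, $p=d-c$, $\theta=t/d$ and $W=c(b+t)+a(b-t)$. Then*

$$
\Phi:=\ln\frac{p(b+t)W}{ab^2(d+t)}-\theta\ln\frac{bc(d+t)}{apt}\ \ge\ 0 .
$$

*Proof.* First fix $a,b,t$ and let $c$ vary in $(0,d)$. We have

$$
\frac{\partial\Phi}{\partial c}=-\frac{1+\theta}{p}+\frac{b+t}{W}-\frac\theta c=\frac{\big(c(b+t)-at\big)(b-t-2c)}{cpW}.
$$

The zeros are $c_1=at/(b+t)$ and $c_2=(b-t)/2$, and $c_1<a/2<c_2$. At $c=c_1$ we have $W=ab$ and $p=b(d+t)/(b+t)$, so both logarithms vanish. Therefore $\Phi\ge0$ on $(0,c_2]$, and $\Phi$ decreases on $[c_2,d)$. It remains to treat the largest permitted value $c=b-a-t$ when it exceeds $c_2$, that is, when $c>a$.

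Starting from such a point, follow the path

$$
(a+\sigma,\ b-\sigma,\ c-2\sigma,\ t),\qquad 0\le\sigma\le(c-a)/3 .
$$

It preserves $d$, $\theta$ and the relation $a+c+t=b$. At its end $c=a=(b-t)/2$, so $\Phi\ge0$ there. It suffices to show that $\Phi$ decreases along the path.

Let the letters now denote current values, so that $c\ge a$. Since $dp/d\sigma=2$ and $dW/d\sigma=-2(b+t)$,

$$
\begin{aligned}
-\frac{d\Phi}{d\sigma}&=\frac1{b+t}+\frac{2(b+t)}W+\frac{1-\theta}a-\frac{2(1+\theta)}p-\frac{2+\theta}b-\frac{2\theta}c\\
&=\frac c{ab}-\frac t{b(b+t)}+\frac{2(b+t)}W-\frac{2(c+t)}{cp}.
\end{aligned}
$$

This expression is homogeneous in $(a,b,c,t)$, so in finding its sign we may assume $a+t=1$. Then $b=1+c$, $p=1+a$, $b+t\ge2$ and $W=c^2+2c+a^2\le c(b+p)$. Consequently

$$
\frac{2(b+t)}W-\frac{2(c+t)}{cp}\ge\frac2c\left(\frac{b+t}{b+p}-\frac{c+t}p\right)=-\frac{2(c-a)(b+1)}{cp(b+p)}\ge-\frac{2(c-a)}{cp}.
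$$

With $\rho=c/a$ we obtain

$$
-bp\rho\,\frac{d\Phi}{d\sigma}\ge p\rho\Big(\rho-\frac t2\Big)-2(\rho-1)(1+a\rho)=t\rho^2-\frac{t(5+a)}2\rho+2\ge2-\frac{(1-a)(5+a)^2}{16}.
$$

The last quantity is positive, because $(1-a)(5+a)^2=25-15a-9a^2-a^3\le25$. ∎

The main estimate turns the pointwise bound $k_{p,q}(y)\le U_{p,q}(\tau)y^\tau$ into a bound on the whole Hessian with the same constant. The use of the Cauchy–Schwarz and Jensen inequalities at the end of its proof is modelled on a standard argument for the entropy functionals of Latała and Oleszkiewicz [8].

**Lemma 2.4.** *Let $q\le0$, $1<p\le\tau\le2$ and $U=U_{p,q}(\tau)<\infty$. If $m_p=m_q=1$, then for every $h\in\mathbb R^n$*

$$
Q_{p,q}(h)\le U\sum_i w_ix_i^\tau h_i^2 .\tag{10}
$$

*Proof.* If $\tau=p$, then $U=p(p-1)/(p-q)$, and (8) gives $Q_{p,q}(h)\le UV_p(h)\le U\langle h^2\rangle_p$.

Let $\tau>p$. Then $q<0$, since $U$ is finite. Put

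$$
a=p-1,\qquad b=1-q,\qquad c=-q,\qquad t=\tau-p,
$$

and take $d,\theta,W$ as in Lemma 2.3. Then $d=p-q$, $d-c=p$ and $0<\theta<1$. The assumption $\tau\le2$ says that $a+c+t\le b$. For $z>0$ define

$$
\kappa(z)=Uz^{1+\theta}-\frac{apz-bc}d,\qquad \varphi(z)=\frac{pz+c}d,\qquad \psi(z)=pz-c-\varphi(z).
$$

Evaluate these functions at $z_i=x_i^d$, and write $\langle\cdot\rangle$ for $\langle\cdot\rangle_q$. Then $\langle z\rangle=1$. By (9), inequality (10) is equivalent to

$$
\langle\kappa h^2\rangle+\langle\varphi h\rangle\langle\psi h\rangle\ge0.\tag{11}
$$

By (5),

$$
U=\frac{ap}{d+t}\,z_0^{-\theta},\qquad\text{where}\quad z_0=\frac{bc(d+t)}{apt}.
$$

The function $\kappa$ is strictly convex, and $\kappa(z_0)=\kappa'(z_0)=0$. We may assume $z_0\ne1$, since $z_0=1$ for at most one $\tau$ and both sides of (10) are continuous in $\tau\in(p,2]$. Put

$$
\lambda=\frac{\psi(z_0)}{\varphi(z_0)}=\frac W{b+t}>0,\qquad F(z)=\frac{(\lambda\varphi(z)-\psi(z))^2}{\kappa(z)}.
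$$

The affine function $\lambda\varphi-\psi$ is a multiple of $z-z_0$. Taylor's formula for $\kappa$ at $z_0$ therefore shows that $F$ extends continuously to $z_0$ and is a nonnegative multiple of

$$
\left(\int_0^1\frac{(1-\sigma)\,d\sigma}{\big((1-\sigma)z_0+\sigma z\big)^{1-\theta}}\right)^{-1}.
$$

Up to a constant, this is a weighted harmonic mean of positive concave functions of $z$. Hence $F$ is concave.

Next we show that $F(1)\le4\lambda$. We have $\varphi(1)=1$, $\psi(1)=a-c$ and $\kappa(1)=U-(a-c)>0$. So the claim is equivalent to $(\lambda+a-c)^2\le4\lambda U$. Since $\lambda+a-c=2ab/(b+t)$, this reads

$$
z_0^\theta\le\frac{p(b+t)W}{ab^2(d+t)},
$$

which is Lemma 2.3.

Finally, the Cauchy–Schwarz and Jensen inequalities give

$$
-4\lambda\langle\varphi h\rangle\langle\psi h\rangle\le\langle(\lambda\varphi-\psi)h\rangle^2\le\langle F\rangle\langle\kappa h^2\rangle\le F(1)\langle\kappa h^2\rangle\le4\lambda\langle\kappa h^2\rangle .
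$$

This proves (11). ∎

**Theorem 2.1.** *Assume (6), and define*

$$
\beta^*=\begin{cases}
0,&0\le p\le1,\\[2pt]
\displaystyle\min_{p\le\tau\le\min(r,s+1)}\frac{U_{p,q}(\tau)}{L_{r,s}(\tau)},&1<p<r,\\[8pt]
\dfrac{r-s}{r-q},&p=r>1,\\[6pt]
+\infty,&p<0\ \text{ or }\ p>r,
\end{cases}\tag{12}
$$

*where an empty minimum is $+\infty$. For $0\le\beta<\infty$ the following are equivalent:*

(a) *$\beta E_{r,s}-E_{p,q}$ is convex in all dimensions;*

(b) *it is convex for $n=3$ and all weights;*

(c) *$\beta\ge\beta^*$.*

*If $r-s\le1$, then $n=3$ may be replaced by $n=2$ in* (b).

*Proof.* By (7) the ratio $U_{p,q}/L_{r,s}$ is lower semicontinuous, so a nonempty minimum in (12) is attained. Clearly (a) implies (b). Setting two variables equal shows that (b) implies convexity for $n=2$ and all weights. By Lemma 2.2(i), the latter implies

$$
\beta k_{r,s}(y)\ge k_{p,q}(y)\qquad(y>0).\tag{13}
$$

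We take the ranges of $p$ in turn.

**1. For $0\le p\le1$:** Here $E_{r,s}$ is convex and $E_{p,q}$ is concave, so (a) holds for every $\beta\ge0$.

**2. For $p<0$:** Suppose that convexity holds for $n=2$ and all weights. Apply Lemma 2.2(ii) with the two pairs of parameters exchanged. Since $s>q$, the limit of $\beta E_{r,s}-E_{p,q}$ is $\beta-e_{p,q}(\xi)$. Thus $e_{p,q}$ is positive and concave on $(0,\infty)$, and so $e_{p,q}(\xi)\ge\xi e_{p,q}(1)$ for $\xi<1$. But $e_{p,q}(\xi)=o(\xi)$ as $\xi\to0$. This is clear when $p=q$, and otherwise follows from $-q/(p-q)>1$. Hence no $\beta$ works.

**3. For $p>r$ and for $p=r>1$:** Letting $y\to\infty$ in (13) excludes $p>r$. When $p=r>1$ it gives $\beta\ge(r-s)/(r-q)$. Conversely, for such $\beta$, formula (8) and $E_{r,s}\ge E_{r,q}$ give

$$
\beta Q_{r,s}(h)\ge\beta E_{r,s}\frac{r(r-1)}{r-s}V_r(h)\ge E_{r,q}\frac{r(r-1)}{r-q}V_r(h)\ge Q_{r,q}(h).
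$$

**4. For $1<p<r$, sufficiency:** Suppose that $U_{p,q}(\tau)\le\beta L_{r,s}(\tau)$ with $p\le\tau\le\min(r,s+1)$. Note that $\tau\le2$. Rescale $x$ and $w$ so that $m_p=m_q=1$. Then $E=E_{r,s}\ge E_{p,q}=1$. Also $m_s\le1$, because $q\le s\le p$ and $\Lambda$ is convex. Add a constant to $h$ so that $[u\langle h\rangle_u]_{r,s}=0$. By (9), (7) and Lemma 2.4,

$$
\beta Q_{r,s}(h)\ge\beta L_{r,s}(\tau)\frac{E^{1+s-\tau}}{m_s}\sum_iw_ix_i^\tau h_i^2\ge U_{p,q}(\tau)\sum_iw_ix_i^\tau h_i^2\ge Q_{p,q}(h).
$$

**5. For $1<p<r$, necessity:** Assume (b). By (13), $\beta>0$. Fix $g>1$ and apply Lemma 2.2(i) to

$$
x=(1,R),\qquad w=\big(1,(g^{r-s}-1)R^{-r}\big).
$$

Here $m_r=g^{r-s}$, while $m_u\to1$ as $R\to\infty$ for each $u<r$. Passing to this limit, and using (13) for $g=1$, we obtain

$$
\beta g^{1+s}k_{r,s}(y/g)\ge k_{p,q}(y)\qquad(y>0,\ g\ge1).\tag{14}
$$

Define

$$
f(v)=\inf_{\gamma\ge0}\big\{(1+s)\gamma+\ln\big(\beta k_{r,s}(e^{v-\gamma})\big)\big\},\qquad v\in\mathbb R .
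$$

The function $k_{r,s}$ is a nonzero sum of powers with nonnegative coefficients. So the expression in braces is jointly convex in $(v,\gamma)$, and $f$ is convex. The function

$$
\ln k_{p,q}(e^v)=pv+\ln\frac{p(p-1)-q(q-1)e^{-(p-q)v}}{p-q}
$$

is concave on the open interval where it is defined, and by (14) it lies below $f$. In particular $f$ is finite at some point, hence everywhere. By the separation theorem, some affine function $\ln C+\tau v$ lies below $f$ on $\mathbb R$ and above the concave function on its domain. Thus

$$
k_{p,q}(y)\le Cy^\tau\le\beta k_{r,s}(y)\qquad(y>0).\tag{15}
$$

Letting $y\to\infty$ gives $p\le\tau\le r$. The choice $\gamma=v$ gives $f(v)\le(1+s)v+\ln(\beta k_{r,s}(1))$ for $v\ge0$, whence $\tau\le s+1$. By (7) and (15), $U_{p,q}(\tau)\le\beta L_{r,s}(\tau)$, which proves (c).

If $r-s\le1$, use $f(v)=\ln(\beta k_{r,s}(e^v))$ instead. Then (13) alone yields (15), and $\tau\le r\le s+1$. So two variables suffice in this part, as they did in parts 2 and 3. ∎

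We can now remove assumption (6) and prove the main result.

**Theorem 2.2.** *Let $r\ge s$ and $p\ge q$ be real, with $(r,s)\ne(p,q)$, and let $D=E_{r,s}-E_{p,q}$. The following are equivalent:*

(a) *$D$ is convex for every $n$ when the weights are equal;*

(b) *$D$ is convex in all dimensions;*

(c) *$D$ is convex for $n=3$ and all weights;*

(d) *$q\le0\le s\le1\le r$, and one of* (C1), (C2), (C3) *holds.*

*If $r-s\le1$, then $n=3$ may be replaced by $n=2$ in* (c).

*Proof.* Repeating variables in (a) gives convexity for rational weights, and continuity gives (b). So (a) and (b) are equivalent. Under (6), the condition $\beta^*\le1$ says exactly that (C1), (C2) or (C3) holds. By Theorem 2.1 with $\beta=1$, it remains to derive (6) from convexity for $n=2$ and all weights. Under this assumption, Lemma 2.2(i) gives

$$
k_{r,s}(y)\ge k_{p,q}(y)\qquad(y>0).\tag{16}
$$

**1. For $r\ge p$ and $s\ge q$:** By (16), $\chi_{r,s}-\chi_{p,q}$ is convex. It vanishes at $1$ together with its derivative, so it is nonnegative. Now $\chi_{r,s}(y)=y^{r+o(1)}$ as $y\to\infty$, and $\chi_{r,s}(y)=-y^{s+o(1)}$ as $y\to0$. This gives (3).

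**2. For $0\le s\le1$:** In Lemma 2.2(ii), $D$ tends to

$$
f(\xi)=\begin{cases}e_{r,s}(\xi)-e_{p,s}(\xi),&q=s<p\quad(\text{so that }p<r),\\ e_{r,s}(\xi),&\text{otherwise}.\end{cases}\tag{17}
$$

This function is convex on $(0,\infty)$ and satisfies $0<f<1$. It is therefore nonincreasing, and $f(0+)>0$. If $s<0$, then $f(0+)=0$ in both cases of (17), a contradiction. If $s>1$, then $f(0+)=0$ in the first case. In the second case $f'(0+)=0$ while $f$ is strictly decreasing, which contradicts convexity.

**3. For $r\ge1$:** Suppose that $0\le s\le r<1$, and let $y\to\infty$. Then $y^{-r}k_{r,s}(y)$ tends to $r(r-1)/(r-s)<0$ if $r>s$, to $-\infty$ if $r=s>0$, and to $-1$ if $r=s=0$. On the other hand, $y^{-r}k_{p,q}(y)$ tends to $0$ if $p<r$. It tends to $r(r-1)/(r-q)$ if $p=r$, in which case $q<s$. In every case (16) fails.

**4. For $q\le0$:** If $q=1$, then $s=1$ and $p<r$. Now (16) reads $ry^r\ge py^p$, which fails near $0$. Suppose that $0<q<1$, and let $y\to0$. Then $y^{-q}k_{p,q}(y)\to q(1-q)/(p-q)\in(0,\infty]$. But $y^{-q}k_{r,s}(y)$ tends to $0$ if $s>q$. It tends to $q(1-q)/(r-q)$ if $s=q$, in which case $r>p$. Again (16) fails.

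Parts 2–4 give (6). ∎

**Remark 2.1.** Throughout this remark, convexity is meant in all dimensions.

(i) Region (C3) has interior points in $\mathbb R^4$. At $(r,s,p,q)=(\frac32,\frac12,\frac54,-1)$ we have $p<\min(r,s+1)$ and $U_{p,q}(p)=\frac5{36}<1=L_{r,s}(p)$.

(ii) Condition (C3) simplifies on three faces of (6). For $s=0$ it never holds. For $q=0$ and $1<p<r$ it says that $p\le s+1$ and $L_{r,s}(p)\ge p-1$. For $s=1$ and $1<p<r$ it says that $r\le2$ and $U_{p,q}(r)\le r$. In particular,

$$
P_6-B_p\ \text{ is convex}\iff p\le1\ \text{ or }\ p=2 .
$$

Thus $D_{P_6S}$, the first difference examined in [14], corresponds to an isolated exponent.

(iii) Exactly twenty nonzero differences of the means (2) are convex. They are $D_{P_6S}$ and the $D_{XY}$ with $X\in\{A,P_5,S,P_6\}$, $Y\in\{H,P_4,G,N_1,A\}$ and $X\ne Y$. For two equally weighted variables there are more, for instance $D_{N_1G}=\frac12D_{AG}$.

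(iv) A single Gini mean is convex exactly when $k_{r,s}\ge0$ (see [9], [13]). The corresponding test (16) is not sufficient for differences. For example, $E_{2,1/2}-B_{8/5}$ passes it, since $L_{2,1/2}(\frac85)\ge\frac58>\frac35$. Yet this difference is not convex, because $p>s+1$.

## 3. Inequalities among Differences

We first compare the gaps in Minkowski's inequality,

$$
\delta_{r,s}=E_{r,s}(x)+E_{r,s}(y)-E_{r,s}(x+y),\qquad x,y\in(0,\infty)^n.
$$

The Beckenbach–Dresher inequality states that $\delta_{r,s}\ge0$ for $0\le s\le1\le r$. Theorem 2.1 refines it with best constants.

**Theorem 3.1.** *Assume (6), and let $0\le\beta<\infty$. The inequality $\delta_{p,q}\le\beta\,\delta_{r,s}$ holds for all $n,w,x,y$ if and only if $\beta\ge\beta^*$. In particular, for $q\le0\le s\le1<r$,*

$$
(r-q)\,\delta_{r,q}\le r\,\delta_{r,0}\le(r-s)\,\delta_{r,s},
$$

*and the constants in both inequalities are best possible.*

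*Proof.* A positively homogeneous function of degree one is convex if and only if it is subadditive. Apply Theorem 2.1. ∎

The inequalities of [14] have the form $D\le\beta D'$. We now determine when an inequality of this form holds with a constant independent of $n$. Let $D$ be given by (4) and satisfy (3). Let $X$ and $Y$ be uniformly distributed on $[s,r]$ and $[q,p]$, a degenerate interval giving a point mass. Put

$$
\omega_D(v)=\Pr(X>v)-\Pr(Y>v).
$$

**Lemma 3.1.** *For every twice continuously differentiable $f$,*

$$
[f(u)]_{r,s}-[f(u)]_{p,q}=\int_q^rf''(v)\,\omega_D(v)\,dv.\tag{18}
$$

*On $(q,r)$ the function $\omega_D$ is continuous, piecewise linear and positive. Moreover, $\omega_D(r-)>0$ if and only if $r=s$, and $\omega_D(q+)>0$ if and only if $p=q$.*

*Proof.* The left side of (18) is the expectation of $f'(X)-f'(Y)$, which gives the formula. Let $q<v<r$. If $v\le s$, then $\Pr(X>v)=1>\Pr(Y>v)$. If $v\ge p$, then $\Pr(X>v)>0=\Pr(Y>v)$. If $s<v<p$, positivity follows from $\frac{r-v}{v-s}>\frac{p-v}{v-q}$. Finally, $\omega_D$ vanishes outside $[q,r]$. Its only jumps are at $r$ when $r=s$ and at $q$ when $p=q$. ∎

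**Theorem 3.2.** *Let $D=E_{r,s}-E_{p,q}$ and $D'=E_{r',s'}-E_{p',q'}$ be differences as in (4), each satisfying (3). There is a constant $\beta$ with $D\le\beta D'$ for all $n,w,x$ if and only if*

$$
r\le r',\qquad s\le s',\qquad q\ge q',\qquad\text{and the case }\ p=q=q'<p'\ \text{ does not occur}.\tag{19}
$$

*Under (19) one may take $\beta=\max\{1,\ \sup_{q<v<r}\omega_D(v)/\omega_{D'}(v)\}$.*

*Proof.* **1. For sufficiency:** By (19), $(q,r)\subseteq(q',r')$. If $r=s=r'$, then $s'=r'$. If $p=q=q'$, then $p'=q'$. So at a common endpoint $\omega_{D'}$ tends to zero only if $\omega_D$ does, and then both do so linearly. Hence the stated $\beta$ is finite.

Put $Z=\ln(E_{r,s}/E_{p,q})$ and $Z'=\ln(E_{r',s'}/E_{p',q'})$. Formula (18) with $f=\Lambda$ gives $0\le Z\le\beta Z'$. Since $E_{r,s}\le E_{r',s'}$ and $\beta\ge1$,

$$
D=E_{r,s}(1-e^{-Z})\le E_{r',s'}(1-e^{-\beta Z'})\le\beta E_{r',s'}(1-e^{-Z'})=\beta D'.
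$$

**2. For necessity:** Lemma 2.2(i), together with (18) for $f(u)=y^u$, gives

$$
\int_q^ry^v\omega_D(v)\,dv\le\beta\int_{q'}^{r'}y^v\omega_{D'}(v)\,dv\qquad(y\ne1).
$$

Letting $y\to\infty$ and $y\to0$ yields $r\le r'$ and $q\ge q'$. Suppose that $p=q=q'<p'$. As $y\to0$, the left integral then has order $y^q/|\ln y|$ and the right one has order $y^q/\ln^2y$, which is impossible. Finally, suppose that $s>s'$. In Lemma 2.2(ii), $D$ tends to the positive function (17), while $0\le D'\le E_{r',s'}\to0$. This is again impossible. ∎

**Remark 3.1.** The constant in Theorem 3.2 is not claimed to be optimal in general. As an example, the theorem gives

$$
\tfrac14D_{P_6N_1}\le\tfrac12D_{P_6A}\le D_{P_6S}
$$

for all $n$ and all weights. By contrast, the two-variable inequalities $D_{SA}\le\frac12D_{AH}\le D_{AG}$ of [14] both violate (19). Neither holds for all $n$, whatever constants are used.

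## 4. Connections with Divergence Measures

Let $\Gamma_N$ denote the set of probability distributions on $\{1,\dots,N\}$ with positive entries. For a difference (4) with weights $w$, and for $\pi_1,\dots,\pi_n\in\Gamma_N$, put

$$
\mathcal D(\pi_1,\dots,\pi_n)=\sum_{j=1}^ND\big(\pi_1(j),\dots,\pi_n(j)\big).
$$

When $D$ is convex, this is a Csiszár $f$-divergence [2] for $n=2$, and an $f$-dissimilarity of Györfi and Nemetz [7] for general $n$. We say that $\mathcal D$ obeys the *data processing inequality* if

$$
\mathcal D(\pi_1M,\dots,\pi_nM)\le\mathcal D(\pi_1,\dots,\pi_n)
$$

for all such distributions and all stochastic matrices $M$ without a zero column.

**Theorem 4.1.** *The measure $\mathcal D$ obeys the data processing inequality for every $n$ and all weights if and only if (6) and one of* (C1), (C2), (C3) *hold. The same conditions are necessary if the inequality is required only for $n=3$ and all weights. When $r-s\le1$, they are necessary already for $n=2$ and all weights.*

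*Proof.* By Theorem 2.2, it is enough to recall the standard fact that, for fixed $n$ and $w$, data processing is equivalent to the convexity of $D$. If $D$ is convex, then it is subadditive, so

$$
D\Big(\sum_jM_{jl}\,\pi_1(j),\dots,\sum_jM_{jl}\,\pi_n(j)\Big)\le\sum_jM_{jl}\,D\big(\pi_1(j),\dots,\pi_n(j)\big).
$$

Summing over $l$ gives the inequality. Conversely, take $x,y\in(0,\infty)^n$ and a small $\varepsilon>0$. Let $\pi_i=(\varepsilon x_i,\ \varepsilon y_i,\ 1-\varepsilon x_i-\varepsilon y_i)$, and let $M$ merge the first two outcomes. Data processing gives $D(x+y)\le D(x)+D(y)$, so $D$ is convex. ∎

**Remark 4.1.** Take $n=2$ with equal weights. The Hellinger and triangular discriminations belong to (C1). The Jensen–Shannon divergence $I$ and the arithmetic–geometric divergence $T$ of [14] are limits of normalized members of (C1), namely of the measures generated by $(E_{1+\varepsilon,0}-A)/\varepsilon$ and $(E_{1,\varepsilon}-A)/\varepsilon$ as $\varepsilon\downarrow0$. The families (C2) and (C3) give divergences, for any weights and any number of distributions, in which the subtracted mean is not concave in all dimensions. By Theorem 4.1, no other difference of two Gini means obeys data processing in that generality.

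## References

[1] E. F. Beckenbach, A class of mean value functions, *Amer. Math. Monthly* **57** (1950), 1–6.

[2] I. Csiszár, Information-type measures of difference of probability distributions and indirect observations, *Studia Sci. Math. Hungar.* **2** (1967), 299–318.

[3] Z. Daróczy and L. Losonczi, Über den Vergleich von Mittelwerten, *Publ. Math. Debrecen* **17** (1970), 289–297.

[4] M. Dresher, Moment spaces and inequalities, *Duke Math. J.* **20** (1953), 261–271.

[5] C. Gini, Di una formula comprensiva delle medie, *Metron* **13** (1938), 3–22.

[6] R. Grünwald and Zs. Páles, Comparison of Gini means with fixed number of variables, arXiv:2408.07658.

[7] L. Györfi and T. Nemetz, $f$-dissimilarity: a generalization of the affinity of several distributions, *Ann. Inst. Statist. Math.* **30** (1978), 105–113.

[8] R. Latała and K. Oleszkiewicz, Between Sobolev and Poincaré, in *Geometric Aspects of Functional Analysis*, Lecture Notes in Math. **1745**, Springer, 2000, 147–168.

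[9] L. Losonczi, Subadditive Mittelwerte, *Arch. Math. (Basel)* **22** (1971), 168–174.

[10] L. Losonczi and Zs. Páles, Minkowski's inequality for two variable Gini means, *Acta Sci. Math. (Szeged)* **62** (1996), 413–425.

[11] F. Österreicher and I. Vajda, A new class of metric divergences on probability spaces and its applicability in statistics, *Ann. Inst. Statist. Math.* **55** (2003), 639–653.

[12] Zs. Páles, Inequalities for sums of powers, *J. Math. Anal. Appl.* **131** (1988), 265–270.

[13] Zs. Páles and P. Pasteczka, On the Jensen convexity of quasideviation and Bajraktarević means, arXiv:2302.10061.

[14] I. J. Taneja, Sequences of inequalities among differences of Gini means and divergence measures, arXiv:1105.5802.

[15] I. J. Taneja, Refinement of Gini-means inequalities and connections with divergence measures, arXiv:1111.5241.
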